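# A short proof of the loss formula for high-dimensional low-rank reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yata and Aoshima determined the asymptotic loss of two estimators of a low-rank signal matrix, one based on the conventional PCA and the other on the noise-reduction (NR) method. We give a short, self-contained proof of their formulas. We replace the data matrix by a matrix that has the same right singular vectors but only a small noise. Both losses then follow from a first-order perturbation calculation, with no induction over the components. The required bound on the noise comes from using one elementary martingale inequality twice. The sample size may be fixed or divergent, and the ratios of the signal singular values may be unbounded. We also weaken the power spiked condition and, by a separate argument, allow the singular values to coincide.

**MSC 2010 subject classifications:** Primary 62H25; secondary 62F12.

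**Keywords and phrases:** HDLSS, matrix perturbation, noise-reduction methodology, PCA, singular value decomposition.

## 1. Introduction

We study the estimation of a nonrandom $d\times n$ matrix $A$ of fixed rank $r<\min\{d,n\}$ from the observation

$$X=\sqrt n\,A+W. \tag{1.1}$$

The columns $w_1,\dots,w_n$ of $W$ are i.i.d. with mean zero and covariance matrix $\Sigma_W\ne O$. All limits are taken as $d\to\infty$, with $n$ either fixed or divergent. Let $\omega_1\ge\dots\ge\omega_d$ be the eigenvalues of $\Sigma_W$. In a corresponding eigenbasis, write the coordinates of $w_k$ as $\omega_s^{1/2}z_{sk}$, where $z_{1k},\dots,z_{dk}$ are standardized and uncorrelated. They need not be independent. We assume that $E(z_{sk}^4)\le M$ for a constant $M$.

Let $A=\sum_{i=1}^r\sigma_iu_iv_i^T$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_r>0$. Put $\sigma_i=0$ for $i>r$, and $\lambda_i=\sigma_i^2$. Except in Section 5, we assume that

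$$\liminf_{d\to\infty}\lambda_i/\lambda_{i+1}>1\quad\text{for all } i<r. \tag{1.2}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The loss of an estimator $B$ is $L(B|A)=\|B-A\|_F^2$.

Shabalin and Nobel [6] treated (1.1) for Gaussian noise with $d$ proportional to $n$. Yata and Aoshima [12] treated the present setting by the NR method of [10]. Their main result, Theorem 4.2 below, gives the loss of the NR estimator up to $o_p(\lambda_r)$. The difficulty is that both the largest spike $\lambda_1$ and the noise level may be of much larger order than $\lambda_r$. Their proof takes a noise bound from Lemma 5 of [11], proves consistency by induction over the components, and then refines the estimates for all pairs of singular vectors. It handles the estimated noise level by a trace expansion and a subsequence argument. We know of no other proof of the loss formula. The closest later work we know is Nakayama [5], who obtained bounds for the NR eigenvalues from Weyl's inequality in a covariance model with independent sub-Gaussian factors. That work does not treat the reconstruction loss.

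Our proof consists of one construction and three short lemmas. Its only quoted tool is Weyl's inequality (see [7]): the $i$th singular values of two matrices $H,H'$ of equal size differ by at most $\|H-H'\|$.

In Section 2, we state the conditions and give the construction. In Sections 3 and 4, we state the results for the conventional PCA and the NR method, with the same theorem numbers as in [12]. In Section 5, we remove (1.2). The lemmas are proved in Appendix A and the theorems in Appendix B.

## 2. Reduction to a small noise

### 2.1. Conditions

Throughout, we assume that

$$\omega_1=o(\lambda_r). \tag{2.1}$$

Let $\tau=\operatorname{tr}(\Sigma_W^2)$ and

$$Q=\sum_{p\ne q,\ s\ne t}\omega_p\omega_q\omega_s\omega_t\{E(z_{p1}z_{q1}z_{s1}z_{t1})\}^2 .$$

Since $\operatorname{Var}(\|w_1\|^2)=\sum_{s,t}\omega_s\omega_tE\{(z_{s1}^2-1)(z_{t1}^2-1)\}$, the conditions of [12] for an index $j\le r$ read as follows:

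- **(I)** $\tau=o(\lambda_j^2)$;
- **(C-i)** $\operatorname{Var}(\|w_1\|^2)=o(n\lambda_j^2)$;
- **(C-ii)** $Q=o(n^2\lambda_j^4)$;
- **(C-iii)** $\tau^2=o(n\lambda_j^4)$.

We say that $(\mathrm H_j)$ holds if either (C-i) and (I) hold, or (C-i) to (C-iii) hold. This covers both cases of [12].

**Remark 2.1.** The power spiked model of [12] requires $\operatorname{tr}(\Sigma_W^k)=o(\lambda_r^k)$ for some fixed $k$, which implies (2.1). The converse fails even under $(\mathrm H_r)$. An example is Gaussian noise with $\Sigma_W=I_d$, $\lambda_r=\log d$ and $n=d^2$.

### 2.2. Construction

Put $N=W/\sqrt n$, $Y=A+N$ and $S_D=Y^TY$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_n\ge0$ be the eigenvalues of $S_D$. Take orthonormal eigenvectors $\hat v_i$, with $\hat v_i^Tv_i\ge0$ for $i\le r$. Let $\hat u_1,\dots,\hat u_r$ be matching left singular vectors, so that $Y\hat v_i=\hat\lambda_i^{1/2}\hat u_i$. Define

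$$\psi=\frac{\operatorname{tr}(\Sigma_W)}n,\qquad \kappa_i=\frac{\psi}{\lambda_i},\qquad \delta_i=\frac{u_i^TNv_i}{\sigma_i}\qquad(i\le r).$$

Let $P$ be the orthogonal projection onto the column space of $A$. The noise orthogonal to this space enters $S_D$ only through $K=N^T(I_d-P)N$, because $S_D=Y^TPY+K$. Subtracting a multiple of the identity from $K$ leaves the eigenvectors of $S_D$ unchanged. We therefore let $\psi_0$ be the smallest eigenvalue of $K$ and define the $(d+n)\times n$ matrices

$$G=\begin{pmatrix}PY\\ (K-\psi_0I_n)^{1/2}\end{pmatrix},\qquad \bar A=\begin{pmatrix}A\\ O\end{pmatrix},\qquad \Delta=G-\bar A .$$

Let $\bar u_i$ be $u_i$ followed by $n$ zeros. Block multiplication gives

$$G^TG=S_D-\psi_0I_n,\qquad G^T\bar A=Y^TA,\qquad \bar u_i^T\Delta v_i=\sigma_i\delta_i. \tag{2.2}$$

By the first identity, $G$ has a singular value decomposition $G=\sum_{i=1}^ns_ig_i\hat v_i^T$ with the same vectors $\hat v_i$. Put $t_i=g_i^T\bar A\hat v_i$. The first two identities give the exact relations

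$$\hat\lambda_i=s_i^2+\psi_0\quad(i\le n),\qquad \hat\lambda_i^{1/2}\,\hat u_i^TA\hat v_i=s_it_i\quad(i\le r). \tag{2.3}$$

Finally, put $\eta=\|\Delta\|$. Weyl's inequality and the third identity give

$$|s_i-\sigma_i|\le\eta\quad(i\le n),\qquad |\sigma_i\delta_i|\le\eta\quad(i\le r). \tag{2.4}$$

Lemma A.2 shows that $\eta=o_p(\sigma_r)$ under $(\mathrm H_r)$. Thus $G$ is a small perturbation of $\bar A$, however large $\psi$ is.

**Remark 2.2.** Splitting $S_D$ into a low-rank part and a nearly scalar part is the idea behind the NR method [10, 11], and it is also used in [5]. Cai and Zhang [2] quantified how the singular vectors on one side can be more stable than those on the other. Appending a square root to obtain a prescribed Gram matrix is a familiar device in dilation theory. Our step is to choose $G$ so that it also preserves $Y^TA$, and hence retains the information needed for the loss.

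## 3. Loss of the conventional PCA

The conventional estimator is $\widehat A_r=\sum_{i=1}^r\hat\lambda_i^{1/2}\hat u_i\hat v_i^T$. The first result describes its components and the second gives its loss.

**Theorem 3.1** ([12])**.** *Let $j\le r$. Under $(\mathrm H_j)$,*

$$\frac{\hat\lambda_j}{\lambda_j}=1+\kappa_j+o_p(1),\qquad \hat u_j^Tu_j=(1+\kappa_j)^{-1/2}+o_p(1),\qquad \hat v_j^Tv_j=1+o_p(1).$$

**Theorem 3.2** ([12])**.** *Under $(\mathrm H_r)$,*

$$L(\widehat A_r|A)=r\psi+o_p(\lambda_r).$$

## 4. Loss of the NR method

The NR method estimates $\psi$ by an average of trailing eigenvalues. For $j\le r$, let

$$\hat\psi_j=\frac1{n-j}\sum_{i=j+1}^n\hat\lambda_i,\qquad \tilde\lambda_j=\hat\lambda_j-\hat\psi_j,\qquad \tilde\lambda_{j(r)}=\hat\lambda_j-\hat\psi_r\ (\ge0).$$

The next statement combines Theorem 4.1 and Corollary 4.1 of [12].

**Theorem 4.1** ([12])**.** *Let $j\le r$. Under $(\mathrm H_j)$,*

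$$\frac{\tilde\lambda_j}{\lambda_j}=1+O_p\Big(\frac{\lambda_{j+1}}{n\lambda_j}\Big)+o_p(1),\qquad \frac{\tilde\lambda_{j(r)}}{\lambda_j}=1+o_p(1).$$

The NR estimator is $\widetilde A_r=\sum_{i=1}^r\tilde\lambda_{i(r)}^{1/2}\hat u_i\hat v_i^T$. The following is the main theorem.

**Theorem 4.2** ([12])**.** *Under $(\mathrm H_r)$,*

$$L(\widetilde A_r|A)=2\sum_{i=1}^r\lambda_i(1+\delta_i)\Big(1-\frac{1+\delta_i}{(1+\kappa_i+2\delta_i)^{1/2}}\Big)+o_p(\lambda_r),$$

*and $\delta_i=o_p\{(\lambda_r/\lambda_i)^{1/2}\}$ for $i=1,\dots,r$.*

**Remark 4.1.** The $i$th summand is $O_p(\psi)+o_p(\lambda_r)$. Hence both losses are $o_p(\lambda_r)$ if, in addition, $\kappa_r\to0$. This gives Corollaries 3.2 and 4.2 of [12].

## 5. Ties among the singular values

Without (1.2), the individual singular vectors need not be estimable. The loss formulas nevertheless persist.

**Proposition 5.1.** *Theorems 3.2 and 4.2 hold without (1.2), for any choice of the singular value decompositions.*

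The proof uses the same matrix $G$ together with Ky Fan's inequality. It is given last and is not needed for Sections 3 and 4.

## Appendix A

This appendix contains the three lemmas. The first is the noise bound, which corresponds to Lemma A.1 of [12].

**Lemma A.1.** *Under $(\mathrm H_j)$, $\|N^TN-\psi I_n\|=o_p(\lambda_j)$.*

*Proof.* Write $W^TW-n\psi I_n=D+R+R^T$, where $D$ is diagonal and $R$ is strictly upper triangular. By Markov's inequality, it suffices to show that $E\|D\|^2$ and $E\|R\|^2$ are $o(n^2\lambda_j^2)$. We have

$$E\|D\|_F^2=n\operatorname{Var}(\|w_1\|^2),\qquad E\|R\|_F^2=\binom n2\tau .$$

Thus (C-i) settles $D$, and (I) settles $R$. It remains to bound $R$ under (C-ii) and (C-iii).

We first record two moments. Since $E(z_{p1}^2z_{q1}^2)\le M$,

$$\alpha:=E\{(w_1^T\Sigma_Ww_1)^2\}=E\Big\{\Big(\sum_p\omega_p^2z_{p1}^2\Big)^2\Big\}\le M\tau^2=o(n\lambda_j^4).$$

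In $(w_1^Tw_2)^2=\sum_{p,q}\omega_p\omega_qz_{p1}z_{q1}z_{p2}z_{q2}$, the sum over $p=q$ has second moment at most $M^2\tau^2$, and the sum over $p\ne q$ has second moment $Q$. Hence

$$\beta:=E\{(w_1^Tw_2)^4\}\le2M^2\tau^2+2Q=o(n^2\lambda_j^4).$$

Now let $y_k$ be any vector with finite fourth moment that depends only on $w_1,\dots,w_k$, and put $C_k=E(y_ky_k^T\mid w_1,\dots,w_{k-1})$. The martingale differences $y_ky_k^T-C_k$ are orthogonal for $E\langle\cdot,\cdot\rangle$, and $E\|y_ky_k^T-C_k\|_F^2\le E\|y_k\|^4$. Since $\|\cdot\|\le\|\cdot\|_F$, it follows that

$$E\Big\|\sum_{k=1}^ny_ky_k^T\Big\|\le\sum_{k=1}^nE\|C_k\|+\Big(\sum_{k=1}^nE\|y_k\|^4\Big)^{1/2}. \tag{A.1}$$

First take $y_k=\Sigma_W^{1/2}w_k$. Then $C_k=\Sigma_W^2$ and $\|\sum_ky_ky_k^T\|=\|W^T\Sigma_WW\|$. By (A.1) and (2.1),

$$E\|W^T\Sigma_WW\|\le n\omega_1^2+(n\alpha)^{1/2}=o(n\lambda_j^2).$$

Next take $y_k=(w_1^Tw_k,\dots,w_{k-1}^Tw_k,0,\dots,0)^T$, the $k$th column of $R$. Then $C_k$ is a principal submatrix of $W^T\Sigma_WW$ padded with zeros. Conditioning on $w_k$ gives $E\|y_k\|^4=(k-1)\beta+(k-1)(k-2)\alpha$. By (A.1),

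$$E\|R\|^2=E\|RR^T\|\le nE\|W^T\Sigma_WW\|+(n^2\beta+n^3\alpha)^{1/2}=o(n^2\lambda_j^2).\qquad\square$$

**Remark A.1.** Vershynin [8, Section 5.5.2] also reduces an off-diagonal Gram matrix to a sum of rank-one matrices. He uses decoupling, whose role is played here by the triangular matrix $R$.

**Lemma A.2.** *Under $(\mathrm H_j)$, $\psi_0=\psi+o_p(\lambda_j)$ and $\eta^2=o_p(\lambda_j)$.*

*Proof.* We have $E\|PN\|_F^2=\operatorname{tr}(P\Sigma_W)\le r\omega_1=o(\lambda_j)$. Since $K=N^TN-(PN)^T(PN)$, Lemma A.1 gives $\|K-\psi I_n\|=o_p(\lambda_j)$. This proves the first claim. The second follows from $\eta^2\le\|PN\|^2+\|K-\psi_0I_n\|$. $\square$

The last lemma is deterministic, and it is the only one that uses (1.2). Fix $c\in(0,1)$ such that $\sigma_{i+1}\le(1-c)\sigma_i$ for all $i\le r$ and all large $d$. The proof begins with the residual argument of Davis and Kahan [3] and Wedin [9].

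**Lemma A.3.** *Let $i\le r$ and suppose that $\eta\le\sigma_i$. With constants depending only on $c$,*

$$\|g_i-\bar u_i\|+\|\hat v_i-v_i\|=O(\eta/\sigma_i), \tag{A.2}$$

$$s_i=\sigma_i(1+\delta_i)+O(\eta^2/\sigma_i),\qquad t_i=\sigma_i+O(\eta^2/\sigma_i). \tag{A.3}$$

*Proof.* Put

$$J=\begin{pmatrix}O&\bar A\\ \bar A^T&O\end{pmatrix},\qquad p=\begin{pmatrix}g_i\\ \hat v_i\end{pmatrix},\qquad q=\begin{pmatrix}\bar u_i\\ v_i\end{pmatrix}.$$

The symmetric matrix $J$ has eigenvalues $\pm\sigma_1,\dots,\pm\sigma_r$ and $0$. The eigenvalue $\sigma_i$ is simple, has eigenvector $q$, and lies at distance at least $c\sigma_i$ from the others. From $G\hat v_i=s_ig_i$, $G^Tg_i=s_i\hat v_i$ and (2.4), we get $\|Jp-\sigma_ip\|\le2\eta\|p\|$. So the component of $p$ orthogonal to $q$ has norm $O(\eta/\sigma_i)$. As $\|p\|=\|q\|=\sqrt2$, one of $\|p\pm q\|$ is $O(\eta/\sigma_i)$. The convention $\hat v_i^Tv_i\ge0$ gives $\|p+q\|\ge\sqrt2\ge\|p-q\|/2$, and (A.2) follows.

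For unit vectors, $x^Ty=1-\|x-y\|^2/2$. Hence $g_i^T\bar u_i$ and $\hat v_i^Tv_i$ are both $1+O(\eta^2/\sigma_i^2)$. Using $s_i\le2\sigma_i$, we obtain

$$\begin{aligned}
\bar u_i^T\Delta v_i&=\sigma_i\delta_i,\\
g_i^T\Delta v_i&=s_i\,\hat v_i^Tv_i-\sigma_i\,g_i^T\bar u_i=s_i-\sigma_i+O(\eta^2/\sigma_i),\\
g_i^T\Delta\hat v_i&=s_i-t_i .
\end{aligned}$$

By (A.2), the three left-hand sides differ from one another by $O(\eta^2/\sigma_i)$. Comparing the right-hand sides gives (A.3). $\square$

## Appendix B

We now prove the statements of Sections 3 to 5, beginning with the loss formulas.

*Proofs of Theorems 3.2 and 4.2.* By Lemma A.2, $\eta^2$ and $\psi_0-\psi$ are $o_p(\lambda_r)$. In particular, Lemma A.3 applies to all $i\le r$ with probability tending to one. By (2.4), $\lambda_i\delta_i^2=o_p(\lambda_r)$, which is the claim about $\delta_i$. By (2.3) and (2.4), each of $\hat\lambda_{r+1},\dots,\hat\lambda_n$ lies in $[\psi_0,\psi_0+\eta^2]$, and so does their average $\hat\psi_r$. Thus, for $i\le r$,

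$$\hat\lambda_i=s_i^2+\psi+o_p(\lambda_r),\qquad \tilde\lambda_{i(r)}=s_i^2+o_p(\lambda_r). \tag{B.1}$$

Substituting (A.3), we find

$$\begin{aligned}
\hat\lambda_i&=\lambda_i(1+\kappa_i+2\delta_i)+o_p(\lambda_r),\\
\tilde\lambda_{i(r)}&=\lambda_i(1+\delta_i)^2+o_p(\lambda_r),\\
s_it_i&=\lambda_i(1+\delta_i)+o_p(\lambda_r).
\end{aligned} \tag{B.2}$$

For any $\ell_1,\dots,\ell_r\ge0$, expanding the square gives

$$\Big\|\sum_{i=1}^r\ell_i^{1/2}\hat u_i\hat v_i^T-A\Big\|_F^2=\sum_{i=1}^r\big(\ell_i+\lambda_i-2\ell_i^{1/2}\hat u_i^TA\hat v_i\big). \tag{B.3}$$

Take $\ell_i=\hat\lambda_i$. By (2.3) and (B.2), the $i$th summand is $\hat\lambda_i+\lambda_i-2s_it_i=\psi+o_p(\lambda_r)$. This proves Theorem 3.2.

Now take $\ell_i=\tilde\lambda_{i(r)}$, so that $\ell_i+\lambda_i=2\lambda_i(1+\delta_i)+o_p(\lambda_r)$. With probability tending to one, each leading term in (B.2) is at least $\lambda_i/2$. Each line of (B.2) therefore has relative error $o_p(\lambda_r/\lambda_i)$, and (2.3) gives

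$$\ell_i^{1/2}\hat u_i^TA\hat v_i=\Big(\frac{\tilde\lambda_{i(r)}}{\hat\lambda_i}\Big)^{1/2}s_it_i=\frac{\lambda_i(1+\delta_i)^2}{(1+\kappa_i+2\delta_i)^{1/2}}\,\{1+o_p(\lambda_r/\lambda_i)\}.$$

The last fraction is $O_p(\lambda_i)$, so the absolute error is $o_p(\lambda_r)$. Substitution in (B.3) proves Theorem 4.2. $\square$

*Proofs of Theorems 3.1 and 4.1.* For $i\ge j$, (2.4) gives $|s_i^2-\lambda_i|\le\eta(2\sigma_j+\eta)$. By (2.3) and Lemma A.2,

$$\max_{j\le i\le n}|\hat\lambda_i-\lambda_i-\psi|=o_p(\lambda_j).$$

Averaging yields $\hat\psi_j=\psi+O(\lambda_{j+1}/n)+o_p(\lambda_j)$ and $\hat\psi_r=\psi+o_p(\lambda_j)$. All three claims about eigenvalues follow. By (A.2), $\hat v_j^Tv_j$ and $\bar u_j^Tg_j$ are $1+o_p(1)$. The claim about $\hat u_j$ then follows from

$$\hat\lambda_j^{1/2}u_j^T\hat u_j=u_j^TY\hat v_j=\bar u_j^TG\hat v_j=s_j\,\bar u_j^Tg_j=\sigma_j\{1+o_p(1)\}.\qquad\square$$

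*Proof of Proposition 5.1.* Lemmas A.1 and A.2, the bound on $\delta_i$, (B.1) and (B.3) did not use (1.2). We replace Lemma A.3 by a summed version of (A.3). Unmarked sums run over $i\le r$.

Let $G_r=\sum s_ig_i\hat v_i^T$. By (2.4), $\|G-G_r\|\le\eta$. So $G_r-\bar A$ has norm at most $2\eta$ and rank at most $2r$. Consequently,

$$\|G_r-\bar A\|_F^2\le8r\eta^2,\qquad |\langle\bar A,G-G_r\rangle|=|\langle\bar A-G_r,G-G_r\rangle|\le4r\eta^2. \tag{B.4}$$

By (2.3) and (B.3), $L(\widehat A_r|A)=r\psi_0+\|G_r-\bar A\|_F^2$ exactly. This gives Theorem 3.2.

For Theorem 4.2, put $a_i=\bar u_i^TGv_i=\sigma_i(1+\delta_i)$. From $2s_i\sigma_i\le s_i^2+\sigma_i^2$ and (B.4),

$$\begin{aligned}
\sum s_i(\sigma_i-t_i)&=\sum s_i\sigma_i-\langle\bar A,G_r\rangle\le4r\eta^2,\\
\sum\sigma_i(s_i-a_i)&=\sum s_i\sigma_i-\langle\bar A,G\rangle\le8r\eta^2 .
\end{aligned}$$

Ky Fan's inequality [4] states that, for orthonormal systems $(x_i)$ and $(y_i)$, the sum $\sum_{i\le k}x_i^THy_i$ is at most the sum of the $k$ largest singular values of $H$. Hence both sequences $(\sigma_i-t_i)$ and $(s_i-a_i)$ have nonnegative partial sums.

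Let $(e_i)$ be any sequence with nonnegative partial sums, let $h_1\ge\dots\ge h_r\ge h_{r+1}=0$, and let $\phi$ be $C$-Lipschitz with $\phi(0)=0$. Summation by parts gives

$$\Big|\sum\phi(h_i)e_i\Big|=\Big|\sum_{k=1}^r\{\phi(h_k)-\phi(h_{k+1})\}\sum_{i\le k}e_i\Big|\le C\sum h_ie_i .$$

Applied to the two sequences, this yields

$$\Big|\sum\phi(s_i)(\sigma_i-t_i)\Big|\le4rC\eta^2,\qquad \Big|\sum\phi(\sigma_i)(s_i-a_i)\Big|\le8rC\eta^2. \tag{B.5}$$

(See Andersson et al. [1] for related gap-free bounds on Lipschitz functions of singular values.)

Since $s_i^2+\lambda_i=2\sigma_is_i+O(\eta^2)$, (B.1) and the second bound with $\phi(s)=s$ give

$$\sum(\tilde\lambda_{i(r)}+\lambda_i)=2\sum\lambda_i(1+\delta_i)+o_p(\lambda_r). \tag{B.6}$$

Let $f(s)=s^2/(s^2+\psi)^{1/2}$. Rescaling to $\psi=1$ shows that $f'(s)$ and $sf''(s)$ are bounded on $[0,\infty)$ by absolute constants. Thus (B.5) applies to both $f(s)$ and $sf'(s)$ with an absolute constant $C$. Note that $|t_i-s_i|\le\eta$, so that $s_i$ and $t_i$ are $\sigma_i\{1+o_p(1)\}$. Converting (B.1) to relative errors as before, and using the first bound in (B.5), we get

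$$\sum\tilde\lambda_{i(r)}^{1/2}\hat u_i^TA\hat v_i=\sum f(s_i)t_i+o_p(\lambda_r)=\sum\sigma_if(s_i)+o_p(\lambda_r). \tag{B.7}$$

Both $s_i$ and $a_i$ are within $\eta$ of $\sigma_i$. When $\eta\le\sigma_r/2$, the mean value theorem and the bound on $sf''(s)$ give

$$\sigma_i\{f(s_i)-f(a_i)\}=\sigma_if'(\sigma_i)(s_i-a_i)+O(\eta^2).$$

By the second bound in (B.5), we may therefore replace $\sum\sigma_if(s_i)$ by $\sum\sigma_if(a_i)$ in (B.7). Finally, because $\lambda_i\delta_i^2=o_p(\lambda_r)$,

$$\sigma_if(a_i)=\frac{\lambda_i(1+\delta_i)^2}{\{(1+\delta_i)^2+\kappa_i\}^{1/2}}=\frac{\lambda_i(1+\delta_i)^2}{(1+\kappa_i+2\delta_i)^{1/2}}+o_p(\lambda_r).$$

Inserting this and (B.6) into (B.3) completes the proof. $\square$
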